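# The Value of Order-Flow Memory in Hawkes-Driven Market Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** When market orders follow Hawkes processes, optimal quotes depend on the whole order history, and much effort goes into compressing that history. We ask how much the history is worth. For long-run market making with a small inventory penalty $\gamma$, we give a closed-form quoting rule that is optimal up to $O(\gamma)$, and we show that memory always saves less than half of the cost of inventory risk. For every bounded subcritical kernel, we then find the exact asymptotics of the gap between the optimal policy and the best, possibly nonlinear, memoryless policy. For a kernel with tail $t^{-1-\alpha}$, the gap is an explicit constant times $\gamma^{1/2+\alpha}$, $\gamma\log(1/\gamma)$ or $\gamma$, according as $\alpha$ is below, at or above $1/2$. Below this threshold, quoting well and recovering the intensity are different tasks. The exact current intensities recover a vanishing share of the gap, while slow filters that recover almost all of it are asymptotically uncorrelated with the intensities.

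**Keywords:** market making, Hawkes process, power-law kernel, value of information, representation learning

## 1 Introduction

A market maker (MM) earns the bid–ask spread and pays for the inventory that this activity leaves behind. Under Poisson order flow, inventory summarizes everything the MM needs to know about the past, and accurate closed-form quotes are available [3, 4, 8].

Real order flow is self-exciting, and fitted Hawkes kernels decay like a power law [10]. The optimal quotes then depend on the entire history [13]. The usual response is to approximate the kernel, and hence the intensity, by finitely many exponentials [5, 13, 14]. Acero, Plank and Zhang [1] build this approximation into a Hawkes-Structured Network (HSN), whose exponential filters are trained on trading reward. They compare it with a memoryless network and find the largest advantage for their heaviest-tailed kernel. They also leave open how features learned for trading relate to statistical recovery of the Hawkes process.

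This comparison raises a prior question: *how much better is the optimal policy than the best policy with no memory, and which statistics of the history account for the difference?* Kernel approximation bounds do not answer it, because they give no lower bound on the loss of a policy that ignores the history. Moreover, inventory is itself a record of past orders, and a nonlinear memoryless rule might exploit that record.

**Our work.** We answer the question for the long-run, symmetric version of the model of [1], with the diffusive midprice used in its experiments, when the inventory penalty per order is small.

- Theorem 1 gives closed-form quotes with regret $O(\gamma)$, uniformly over kernels. It expresses the optimal loss, which is of order $\sqrt\gamma$, through the arithmetic and geometric means of the order-flow spectrum. A memoryless rule that ignores the kernel loses less than twice as much.
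- Theorem 2 gives the exact asymptotic value of memory for every bounded subcritical kernel. For power laws there is a phase transition at tail index $1/2$; see Corollary 1.
- Theorem 3 identifies features that do and do not recover this value. Below the threshold, exact intensities, fixed filters and short event buffers recover none of it asymptotically. Filters with decay rates of order $\sqrt\gamma$ recover almost all of it.

## 2 Related Work

**Hawkes-driven market making.** Jusselin [13] characterizes optimal quotes by an infinite-dimensional HJB equation and illustrates numerically the cost of assuming Poisson flow. Khabou and Talbi [14] and Acero et al. [1] bound the effect of approximating the kernel, and Bielecki et al. [5] combine exponential filters with reinforcement learning. These works provide characterizations, upper bounds and experiments. We know of no earlier lower bound, or sharp rate, for the regret of memoryless quotes.

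**Quadratic approximations and forecasts.** Inventory skews of order $\sqrt\gamma$ go back to [8], and quadratic approximations of the Hamiltonian are developed in [4]. Acting on a discounted forecast is a standard principle of linear-quadratic trading [6, 16, 17]. It appears for market making with continuous order flow in [9]. Constant-factor guarantees against general disturbances are known in linear-quadratic control [7]. The form of our quoting rule comes from this tradition. What we add is an error analysis for the nonlinear point-process problem that is finer than the value of memory itself. Its averaging step is a version of the perturbed test function method [15].

**Restricted memory.** Song [18] finds the state dimension and context length needed for one-step forecasting under long memory. In our problem the quantity to be forecast depends on the objective, and one of the observed variables is controlled. Witsenhausen's example [19] shows that nonlinear controllers can gain by signalling through such a variable. Our lower bound has to exclude this possibility.

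## 3 Main Theoretical Results

### 3.1 The long-run market-making problem

Buy and sell market orders form independent stationary Hawkes processes $M^+$ and $M^-$ on $\mathbb R$, with intensities
$$\lambda^c_t=\mu+\int_{(-\infty,t)}g(t-\tau)\,dM^c_\tau,\qquad c\in\{+,-\}.$$
We identify the side $c$ with $\pm1$. The kernel $g\ge0$ is bounded, and $n=\|g\|_1\in(0,1)$. We choose the time unit so that $\mu=1-n$, that is, $\mathbb E\lambda^c_t=1$. The midprice $S$ is an independent Brownian motion with constant volatility.

Each order carries an independent uniform mark in $[0,1]$. A policy $\pi$ posts spreads $\delta^\pm_t\in[\underline\delta,\bar\delta]$ that are predictable for the filtration of orders, marks and prices. An order on side $c$ is executed if its mark is at most $p(\delta_t^c)$. The inventory $Q$, which starts at $Q_0=0$, then changes by $-c$.

The fill probability $p$ is continuous and strictly decreasing. We assume that the revenue per order, $r(x)=xp^{-1}(x)$, is $C^4$ on the range of $p$, with $r''<0$ and an interior maximizer $x_*$. Put $\eta=-r''(x_*)$. For $p(\delta)=e^{-\kappa\delta}$ with $\underline\delta<1/\kappa<\bar\delta$, we have $x_*=1/e$ and $\eta=e/\kappa$.

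We use $u^c=p(\delta^c)-x_*$ as the control and write $\ell(u)=r(x_*)-r(x_*+u)$. The expected marked-to-market profit on $[0,T]$, less the penalty $\gamma\,\mathbb E\int_0^TQ_t^2dt$, equals $2r(x_*)T-\int_0^T\mathbb E\,\mathcal C_t\,dt$, where
$$\mathcal C_t=\sum_c\lambda^c_t\,\ell(u^c_t)+\gamma Q_t^2 .$$
We define the long-run loss and the regret by
$$\mathcal L(\pi)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,\mathcal C_t\,dt,\qquad \mathcal L^*=\inf_\pi\mathcal L(\pi),\qquad \operatorname{Reg}(\pi)=\mathcal L(\pi)-\mathcal L^*.$$
Since time is measured in orders, small $\gamma$ describes a liquid market.

Let $F$ be a feature process computed from past order times. Write $\Pi(F)$ for the policies whose quotes are arbitrary measurable functions of $(t,S_t,Q_{t-},F_{t-})$. The memoryless class $\Pi(\emptyset)$ has the inputs of the no-memory baseline in [1]. The **value of memory** is
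$$\Delta=\inf_{\pi\in\Pi(\emptyset)}\operatorname{Reg}(\pi).$$

### 3.2 Regret with and without memory

#### 3.2.1 Forecast-adjusted quotes

For a function $f$ on $[0,\infty)$, define the filtered flows and their imbalance by
$$h^c[f]_t=\int_{(-\infty,t]}f(t-\tau)\,(dM^c_\tau-d\tau),\qquad h[f]=h^-[f]-h^+[f].$$
Let $\hat g$ be the Laplace transform of $g$, and let $\Psi=1/(1-\hat g)$. Set
$$\nu=2\sqrt{\gamma/\eta},\qquad a=\gamma/\nu,\qquad g_\nu(t)=\int_0^\infty e^{-\nu\tau}g(t+\tau)\,d\tau,\qquad k=\Psi(\nu)g_\nu ,$$
and put $k_0=k(0)=\Psi(\nu)-1$ and $b=1+2x_*k_0$. The number $\nu$ is the rate at which a good policy unwinds inventory. The central statistic is
$$Y=x_*h[k],\qquad s^2=\mathbb EY_0^2 .$$
It is the forecast of the net future inflow of inventory at the myopic quotes, discounted at rate $\nu$.

Let $U(z)$ be the admissible $u$ that maximizes $zu-\ell(u)$. We compare two policies:
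$$\bar\pi:\ \ u^c_t=U\big(2ac(Q_{t-}+Y_{t-})-ab\big),\qquad\qquad \pi^0:\ \ u^c_t=U(2acQ_{t-}).$$
For exponential fills, $\bar\pi$ quotes $\delta^c=1/\kappa+ab-2ac(Q+Y)$, clipped to the admissible range. The policy $\pi^0$ uses neither the history nor the kernel.

The spectral density of $M^c$ is $|\Psi(i\omega)|^2/2\pi$ [11]. The arithmetic and geometric means of $|\Psi(i\omega)|^2$ under the Cauchy law of scale $\nu$ are
$$A=\int_{\mathbb R}|\Psi(i\omega)|^2\frac{\nu\,d\omega}{\pi(\nu^2+\omega^2)},\qquad G=\Psi(\nu)^2 .$$

**Theorem 1.** *Fix $p$, $n_0<1$ and $g_{\max}<\infty$. There are $C,\gamma_0>0$ such that, for all $\gamma\le\gamma_0$ and all kernels with $n\le n_0$ and $g\le g_{\max}$, we have $\operatorname{Reg}(\bar\pi)\le C\gamma$ and*
$$\Big|\mathcal L^*-\sqrt{\eta\gamma}\,\Big(x_*(1-x_*)+x_*^2\,\frac{A+G}2\Big)\Big|\le C\gamma(1+s),$$
$$\Big|\mathcal L(\pi^0)-\sqrt{\eta\gamma}\,\big(x_*(1-x_*)+x_*^2A\big)\Big|\le C\gamma(1+s).$$
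*Here $s^2=x_*^2(A-G)/\nu$, so both errors are $O(\gamma^{3/4})$. In particular, $\mathcal L(\pi^0)<2\mathcal L^*$.*

#### 3.2.2 Regret of the best memoryless policy

The policy $\pi^0$ need not be the best memoryless policy. The next result optimizes over all of them. Write $g_0(t)=\int_t^\infty g$ and
$$\rho=\frac{x_*}{x_*+(1-x_*)(1-n)^2}\in(0,1).$$
This is the limiting fraction of inventory variance that comes from the order flow, the rest coming from random execution.

**Theorem 2.** *Fix $g$ and let $\gamma\to0$. Then $\Delta\asymp\gamma s^2$ and $\operatorname{Reg}(\bar\pi)=o(\Delta)$. More precisely:*

*(i) If $g_0\in L^2$, then*
$$\frac\Delta\gamma\longrightarrow\frac{x_*^2}{(1-n)^2}\,\min_{y\in\mathbb R}\mathbb E\big[\lambda_0^+\,(h[g_0]_0-y)^2\big]\in(0,\infty).$$

*(ii) If $g_0\notin L^2$, then $\Delta/\gamma\to\infty$ and*
$$\Delta\sim\frac{2x_*^2\,\gamma}{(1-n)^4}\Big(\|g_\nu\|_2^2-2\rho\,\nu\,\hat g'(\nu)^2\Big).$$

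The subtracted term in (ii) is the information that inventory already carries about $Y$. A memoryless policy collects it by slightly increasing its skew, and no nonlinear rule does better to leading order.

**Corollary 1.** *Suppose that $g(t)\sim c_gt^{-1-\alpha}$ as $t\to\infty$, with $c_g,\alpha>0$. If $\alpha>1/2$, then Theorem 2(i) applies and $\Delta\asymp\gamma$. Otherwise,*
$$\Delta\sim\frac{x_*^2c_g^2}{(1-n)^4}\times\begin{cases}4\gamma\log(1/\gamma),&\alpha=1/2,\\[3pt] \Gamma(-\alpha)^2\big(\sec\pi\alpha-1-4\rho\alpha^2\big)(\eta/4)^{1/2-\alpha}\,\gamma^{1/2+\alpha},&\alpha<1/2.\end{cases}$$

For the index $\alpha=0.15$ reported in [10] and used in [1], the optimal loss is of order $\gamma^{0.5}$ and memory is worth order $\gamma^{0.65}$. For any finite mixture of exponentials, memory is worth only order $\gamma$.

## 4 Features That Recover the Value of Memory

### 4.1 The share recovered by a representation

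We measure a representation $F$ by the share
$$\operatorname{Sh}(F)=1-\Delta^{-1}\inf_{\pi\in\Pi(F)}\operatorname{Reg}(\pi)\in[0,1].$$
The *filter of rate $\beta>0$* is the pair $h^\pm[e^{-\beta\,\cdot}]$. The *buffer of length $L$* lists the ages of the last $L$ orders on each side.

**Theorem 3.** *Fix $g$ and let $\gamma\to0$.*

*(a) If $g_0\in L^2$ and $F^m$ consists of the filters of rates $1,\dots,m$, then $\lim_{m\to\infty}\liminf_{\gamma\to0}\operatorname{Sh}(F^m)=1$.*

*(b) Let $g$ be completely monotone with $g_0\notin L^2$. If $F$ consists of the exact intensities $\lambda^\pm$ and finitely many filters of fixed rates, then $\operatorname{Sh}(F)\to0$.*

*In (c) and (d), assume that $g(t)\sim c_gt^{-1-\alpha}$ with $0<\alpha<1/2$.*

*(c) For the buffer of length $L=L(\gamma)$, the share tends to $0$ if $L\sqrt\gamma\to0$, and to $1$ if $L\sqrt\gamma\to\infty$.*

*(d) If $F^m$ consists of the filters of rates $\nu,2\nu,\dots,m\nu$, then $\lim_{m\to\infty}\liminf_{\gamma\to0}\operatorname{Sh}(F^m)=1$. Yet for each $m$, the linear regression of $\lambda^c_t$ on $F^m_t$ explains only a fraction $O(\sqrt\gamma)$ of its variance.*

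**Example 1.** In the setting of (d), a single filter of rate $\beta\nu$, with $\beta\ne1$ fixed, has asymptotic share at least
$$\frac{4\beta\Big(\dfrac{\beta^\alpha-1}{\beta-1}-\dfrac{2\rho\alpha}{1+\beta}\Big)^2}{\Big(1-\dfrac{4\rho\beta}{(1+\beta)^2}\Big)\big(\sec\pi\alpha-1-4\rho\alpha^2\big)} .$$
For exponential fills with $\alpha=0.15$, $n=0.7$ and $\beta=20$, this exceeds $0.65$.

### 4.2 Insights for policy design

- **Intensity recovery can be the wrong diagnostic.** For $\alpha<1/2$, parts (b) and (d) give a negative answer, in this regime, to the question raised in [1]. Passing a linear probe for the intensity is neither sufficient nor necessary for capturing the value of memory.
- **Decay rates should depend on the objective.** If $g(t)=\int e^{-\beta t}\vartheta(d\beta)$, the relevant kernel $k$ has Bernstein measure $\Psi(\nu)\,\vartheta(d\beta)/(\beta+\nu)$. For $\alpha<1/2$, the important rates are therefore set by the inventory penalty. This supports training the rates on reward, as HSN does.
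- **The buffer must cover the holding period.** An HSN that sums over a buffer is a function of that buffer. By (c), a buffer of length $o(\gamma^{-1/2})$ cannot be compensated for by more filters, other rates or a larger network.

## 5 Proofs of the Main Results

Throughout, $\nu\le1$, $\Lambda=\lambda^++\lambda^-$ and $s_1=1+s$. Until the end of Section 5.2, constants are uniform over the kernels allowed in Theorem 1. We often use
$$a\nu=\gamma,\qquad 2a/\eta=\nu/2,\qquad 2a^2/\eta=\gamma/2.$$

### 5.1 Preliminary estimates

**The Hamiltonian.** Let $\ell^*(z)=\max_u(zu-\ell(u))$, so that $(\ell^*)'=U$. The function $U$ is nondecreasing and Lipschitz, and it is $C^3$ near $0$. Hence $|U'(z)-1/\eta|\le C|z|$ almost everywhere, and $U(z)=z/\eta+\theta z^2+O(|z|^3)$ for a constant $\theta$. By strong convexity and Taylor's formula, the gap $B(u,z)=\ell(u)+\ell^*(z)-uz$ satisfies $B(u,z)\ge C^{-1}|u-U(z)|^2$ and
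$$B(U(\zeta),z)=\int_\zeta^z(z-y)U'(y)\,dy=\frac{(z-\zeta)^2}{2\eta}\big(1+O(|z|+|\zeta|)\big).\tag{1}$$

**Time averages.** Let $\Omega_T(t)$ equal $1$ on $[0,T]$, decrease linearly to $0$ at $T+\sqrt T$, and vanish afterwards. An *average* is a functional
$$\langle X\rangle=\lim_T\ \frac{\int\Omega_T(t)\,\mathbb EX_t\,dt}{\int\Omega_T(t)\,dt},$$
with the limit taken along a free ultrafilter on $\mathbb N$. It is defined whenever $\int_0^T\mathbb E|X_t|dt=O(T)$. A finite loss $\mathcal L(\pi)$ is the maximum of $\langle\mathcal C\rangle$ over all averages. Our estimates are uniform in the choice of average.

For processes, write $\|X\|_q=\langle|X|^q\rangle^{1/q}$. We write $X=O_*(y)$ if $\|X\|_q\le C_qy$ for every finite $q$.

For a finite-variation process $X$ that jumps only at orders, let $\mathcal AX$ be its drift, so that $X-\int\mathcal AX\,dt$ is a local martingale. Let $\mathcal J^cX$ be its jump at an order on side $c$, averaged over the mark. Inventories are bounded by order counts, which have all moments, so the local martingales below are martingales. If $\langle X\rangle$ and $\langle\mathcal AX\rangle$ are defined, integration by parts gives
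$$\int\Omega_T\,\mathbb E\mathcal AX\,dt=-\mathbb EX_0+T^{-1/2}\int_T^{T+\sqrt T}\mathbb EX_t\,dt=O(\sqrt T).$$
Hence $\langle\mathcal AX\rangle=0$.

**Lemma 1.** *(a) Let $j\ge2$ and $\sum_i1/q_i=1$. The joint cumulant of $h^c[f_1]_0,\dots,h^c[f_j]_0$ is bounded by $C_j\prod_i\|f_i\|_{q_i}$. In particular, $h^c[f]=O_*(\|f\|_2+\|f\|_\infty)$ and $\lambda^c=O_*(1)$. The same holds for centered sums in which orders are weighted by bounded functions of their marks.*

*(b) We have $s^2=x_*^2(A-G)/\nu\asymp\|k\|_2^2$ and $s_1=O(\nu^{-1/2})$. Moreover, $Y^c:=h^c[k]=O_*(s_1)$.*

*(c) We have $\mathcal AY^c=\nu Y^c-(\lambda^c-1)$. Whenever the averages are defined,*
$$\langle(\lambda^c-1)X\rangle=\langle Y^c(\nu X+\mathcal AX)\rangle+k_0\langle\lambda^c\mathcal J^cX\rangle.\tag{2}$$

*Proof.* (a) By [12], $M^c$ is a Poisson superposition, at rate $\mu$, of translated copies of a random cluster $\mathcal K$. Its size $|\mathcal K|$ is the total progeny of a Poisson$(n)$ branching process, and so has all moments. Extending the $f_i$ by zero, the cumulant equals
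$$\mu\int\mathbb E\prod_i\sum_{y\in\mathcal K}f_i(x-y)\,dx.$$
Expand the product and apply Hölder's inequality in $x$. This gives the bound with $C_j=\mu\mathbb E|\mathcal K|^j$, and bounded weights do not affect the argument.

(b) Direct integration gives $\hat k(z)\Psi(z)=(\Psi(\nu)-\Psi(z))/(z-\nu)$. By the Poisson integral formula, $\Psi(\nu)$ is the mean of $\Psi(i\omega)$ under the Cauchy law. Therefore
$$\operatorname{Var}Y_0^c=\frac1{2\pi}\int|\hat k\Psi|^2(i\omega)\,d\omega=\frac{A-G}{2\nu}.$$
The other claims follow from $1/2\le|\Psi|\le1/(1-n)$, the bound $\|k\|_\infty\le C$, and (a).

(c) We have $k'=\nu k-(1+k_0)g$, and $h^c[g]=\lambda^c-1$ between orders. Hence
$$dY^c=k_0(dM^c-\lambda^cdt)+(\nu Y^c-\lambda^c+1)\,dt.$$
Identity (2) is the statement $\langle\mathcal A(XY^c)\rangle=0$. ∎

A *plug-in policy* has the form
$$u^c=U\big(2ac(Q+\hat Y^c)-ab\big),\qquad \hat Y^c=\varrho Q+X^c.\tag{3}$$
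Here $|\varrho|\le\min(1/2,Cs_1\sqrt\nu)$, and $X^c=O_*(s_1)$ is a stationary function of the past order flow. Feedback variables are evaluated just before the current time. Both $\bar\pi$ and $\pi^0$ are plug-in policies, with $\hat Y^c=Y$ and $\hat Y^c=cb/2$ respectively.

**Lemma 2.** *Under a plug-in policy, $\sup_t\mathbb E|Q_t|^q\le C_q\nu^{-q/2}$ for all $q\ge1$. Consequently, $u^c=O_*(\sqrt\nu)$ and $\hat Y^c=O_*(s_1)$.*

*Proof.* Write $Q_t=\Sigma_t-\int_0^t\sum_cc\lambda^cu^c\,d\tau$. The process $\Sigma$ is the sum of a martingale with unit jumps at orders and $x_*\int(\lambda^--\lambda^+)\,d\tau$. Iterating the intensity equation gives
$$\lambda^c-1=\psi*(dM^c-\lambda^cdt),\qquad\psi=\sum_{j\ge1}g^{*j},\qquad\|\psi\|_1=\frac n{1-n}.$$
By Minkowski's inequality and the Burkholder–Davis–Gundy inequality, the oscillation of $\Sigma$ over any interval of length $\tau\ge1$ has $L^q$ norm at most $C_q\sqrt\tau$.

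Fix $y\ge\nu^{-1/2}$. Let $m_y=c_0\min(\nu y,1)$ with $c_0$ small, and let $\Xi=b/2+|X^+|+|X^-|$. When $Q>y$, we have
$$Q+\hat Y^c-cb/2\ge y/4-\Xi\mathbf 1_{\Xi>y/4}.$$
Since $U$ is monotone and Lipschitz with $U'(0)>0$, it follows that
$$\sum_cc\lambda^cu^c\ge2\mu m_y-\Theta,\qquad\Theta:=C\nu\Lambda\Xi\mathbf 1_{\Xi>y/4}.$$
The process $\Theta$ is stationary, and $\mathbb E\Theta\le C_q\nu y(y\sqrt\nu)^{-q}$. By the maximal ergodic inequality, $\int_{t-\tau}^t\Theta\le\mu m_y\tau$ for all $\tau>0$, except on an event of probability at most $\mathbb E\Theta/(\mu m_y)\le C_q(y\sqrt\nu)^{1-q}$.

Outside that event, suppose that $Q_t>3y$. If $t-\tau$ is the last upcrossing of $y$, then $\Sigma_t-\Sigma_{t-\tau}>y+\mu m_y\tau$. Splitting the range of $\tau$ at the points $2^jy/m_y$ bounds the probability of this by
$$C_q\sum_{j\ge0}\frac{(2^jy/m_y)^{q/2}}{(2^jy)^q}\le C_q(ym_y)^{-q/2}\le C_q(y\sqrt\nu)^{-q/2}.$$
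The lower tail is treated in the same way, and $q$ is arbitrary. ∎

### 5.2 Comparison with the forecast-adjusted policy

Let $\pi$ be any policy with finite loss. Put $Z=Q+Y$ and $z^c=2acZ-ab$. By Lemma 1(c),
$$\mathcal AZ=\nu Y-\sum_cc\lambda^cu^c.$$
At an order on side $c$, the process $Z$ jumps by $-c(\xi+x_*k_0)$, where $\xi$ is Bernoulli with mean $x_*+u^c$. The mean square of this jump is $\sigma^2+bu^c$, where $\sigma^2=x_*(1-x_*)+x_*^2G$.

Add $a\langle\mathcal AZ^2\rangle=0$ to the cost and use $Q^2+2ZY=Z^2+Y^2$. This gives the exact identity
$$\langle\mathcal C\rangle=\mathcal L_0+\Big\langle\gamma Z^2+\sum_c\lambda^c\big(\ell(u^c)-z^cu^c\big)\Big\rangle,\qquad \mathcal L_0:=\gamma s^2+2a\sigma^2.\tag{4}$$
By Lemma 1(b), $\mathcal L_0$ is the approximation to $\mathcal L^*$ stated in Theorem 1.

Run $\pi$ and $\bar\pi$ on the same orders and marks, and denote quantities under $\bar\pi$ by bars. Define
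$$D=Q-\bar Q,\qquad v^c=u^c-\bar u^c,\qquad d^2=\langle D^2\rangle+\nu^{-2}\sum_c\langle\lambda^c|v^c|^2\rangle .$$
The process $D$ makes unit jumps at rate $\sum_c\lambda^c|v^c|$ and has drift $-\sum_cc\lambda^cv^c$. The next two lemmas use only its second moment, so they apply to every policy with finite loss.

**Lemma 3.** *Let $Z$ be the process $Q+Y$ of some plug-in policy, let $D$ be as above, and put $k_1=x_*k_0(1+k_0)$. For $0\le j\le3$,*
$$\langle(\lambda^c-1)DZ^j\rangle=-cjk_1\langle\lambda^cDZ^{j-1}\rangle+O(d\,s_1\nu^{1-j/2}),$$
*where the first term on the right is absent for $j=0$. The same holds with $D$ and $d$ replaced by $1$.*

*Proof.* Lemma 2 gives $Z=O_*(\nu^{-1/2})$ and $\mathcal AZ=O_*(\sqrt\nu)$. The jumps of $Z$ are bounded, so
$$\nu Z^j+\mathcal AZ^j=O_*(\nu^{1-j/2}),\qquad \mathcal J^cZ^j=-cjx_*(1+k_0)Z^{j-1}+O_*(\nu^{1-j/2}).$$
Apply (2) to $X=DZ^j$ and use Cauchy–Schwarz. The jumps of $D$ contribute at most
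$$C\sum_{c'}\big\langle\lambda^{c'}|v^{c'}|(1+|Y^c|)(1+|Z|)^j\big\rangle=O(\nu d\,s_1\nu^{-j/2}).\qquad∎$$

**Lemma 4.** *Let $0\le N\le\nu^{-1/2}$ be an integer, and let $D_N$ be $D$ clipped to $[-N,N]$. Then*
$$\begin{aligned}\langle\mathcal C-\bar{\mathcal C}\rangle={}&\sum_c\big\langle\lambda^cB(u^c,\bar z^c+2acD_N)\big\rangle+\gamma\langle D^2-D_N^2\rangle\\&+\gamma\,O\big(\sqrt\nu\,(s_1d+N^2)+d\,\langle\mathbf 1_{|D|\ge N}\rangle^{1/4}\big).\end{aligned}$$

*Proof.* Subtracting the two instances of (4) gives
$$\langle\mathcal C-\bar{\mathcal C}\rangle=\Big\langle\gamma(2\bar ZD+D^2)+\sum_c\lambda^c\big(\ell(u^c)-(\bar z^c+2acD)u^c+\ell^*(\bar z^c)\big)\Big\rangle .$$
By (1),
$$\ell^*(\bar z^c+2acD_N)=\ell^*(\bar z^c)+2acD_N\bar u^c+\tfrac\gamma2D_N^2+O_*(\gamma N^2\sqrt\nu).$$
Substitution yields the two main terms of the lemma, an error $O(\gamma N^2\sqrt\nu)$, and three remainders:
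$$I_1=\Big\langle D\Big(2\gamma\bar Z-2a\sum_cc\lambda^c\bar u^c\Big)\Big\rangle,\qquad I_2=-\frac\gamma2\langle(\Lambda-2)D_N^2\rangle,\qquad I_3=2a\langle(D-D_N)\,\mathcal AD\rangle .$$

For $I_1$, expand $\bar u^c=\frac\nu2c\bar Z-ab/\eta+4\theta a^2\bar Z^2+O_*(\nu^{3/2})$. Then
$$|I_1|\le\gamma|\langle(\Lambda-2)D\bar Z\rangle|+C\gamma|\langle(\lambda^+-\lambda^-)D\rangle|+C\nu^3|\langle(\lambda^+-\lambda^-)D\bar Z^2\rangle|+C\nu^{5/2}d .$$
By Lemma 3, the second average is $O(ds_1\nu)$ and the third is $O(d\nu^{-1/2})$. Summing the case $j=1$ over $c$ shows that the first average is $-k_1$ times the second, up to $O(ds_1\sqrt\nu)$. Thus $I_1=O(\gamma ds_1\sqrt\nu)$.

For $I_2$, apply (2) to $X=D_N^2$. This gives $I_2=O(\gamma\nu s_1(N^2+Nd))$, which is within the stated error because $s_1$ and $N$ are $O(\nu^{-1/2})$.

For $I_3$, note that a unit jump of $D$ from a value with $|D|<N$ leaves $(D-D_N)^2$ unchanged. The identity $\langle\mathcal A(D-D_N)^2\rangle=0$ therefore gives
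$$|I_3|\le a\sum_c\langle\lambda^c|v^c|\mathbf 1_{|D|\ge N}\rangle\le C\gamma d\,\langle\mathbf 1_{|D|\ge N}\rangle^{1/4}.\qquad∎$$

*Proof of Theorem 1.* Lemma 4 with $N=0$ gives
$$\langle\mathcal C-\bar{\mathcal C}\rangle\ge C^{-1}\gamma d^2-C\gamma d.\tag{5}$$
The right side is at least $-C'\gamma$. Choosing an average that attains $\mathcal L(\bar\pi)$ proves that $\operatorname{Reg}(\bar\pi)=O(\gamma)$.

Now take a plug-in policy. Since $\ell^*(z)=z^2/(2\eta)+\theta z^3/3+O(z^4)$,
$$\begin{aligned}\Big|\Big\langle\gamma Z^2-\sum_c\lambda^c\ell^*(z^c)\Big\rangle\Big|\le{}&\frac\gamma2|\langle(\Lambda-2)Z^2\rangle|+C\gamma|\langle(\lambda^+-\lambda^-)Z\rangle|\\&+C\nu^3|\langle(\lambda^+-\lambda^-)Z^3\rangle|+C\gamma .\end{aligned}$$
Apply Lemma 3 with $D=1$. The second average is $O(1)$ and the third is $O(\nu^{-1})$. The first is $-2k_1$ times the second, up to $O(s_1)$. Hence (1) and (4) give
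$$\langle\mathcal C\rangle=\mathcal L_0+\frac\gamma2\sum_c\langle\lambda^c(Y-\hat Y^c)^2\rangle+O(\gamma s_1).$$
For $\bar\pi$ the sum vanishes, which proves the formula for $\mathcal L^*$.

For $\pi^0$, Lemma 1(a) with exponent $1$ on $g$ and $\infty$ on $k$ gives $\mathbb E[\lambda_0^c(Y_0-cb/2)^2]=s^2+O(1)$. Thus $\mathcal L(\pi^0)=\mathcal L_0+\gamma s^2+O(\gamma s_1)$, which is the stated formula. Finally,
$$2\mathcal L^*-\mathcal L(\pi^0)\ge\sqrt{\eta\gamma}\,x_*(1-x_*)-C\gamma^{3/4}>0$$
for small $\gamma$. ∎

### 5.3 Regret as forecast error

From now on, $g$ is fixed and $\gamma\to0$. Both $A$ and $G$ tend to $(1-n)^{-2}$, so $s\sqrt\nu\to0$. Also, $k$ increases to $g_0/(1-n)$. Hence $s\asymp s_1$, and $s\to\infty$ exactly when $g_0\notin L^2$.

Every policy has *implied forecasts* $\hat Y^c$, defined by $\ell'(u^c)=2ac(Q+\hat Y^c)-ab$. They satisfy the first equation in (3). Write $|y|_R=\min(|y|,R)$.

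**Proposition 1.** *We have $\operatorname{Reg}(\bar\pi)=o(\gamma s^2)$. Moreover:*

*(a) If a family of policies has $\operatorname{Reg}(\pi)=O(\gamma s^2)$, there are averages for which $d=O(s)$ and, for each fixed $R$, the implied forecasts satisfy*
$$\operatorname{Reg}(\pi)\ge\frac{\gamma s^2}2\sum_c\big\langle\lambda^c\,|(Y-\hat Y^c)/s|_R^2\big\rangle-o(\gamma s^2).$$

*(b) For a family of plug-in policies (3), there are averages for which*
$$\operatorname{Reg}(\pi)\le\frac\gamma2\sum_c\langle\lambda^c(Y-\hat Y^c)^2\rangle+o(\gamma s^2).$$

*Proof.* (a) Choose an average that attains $\mathcal L(\bar\pi)$. Then
$$\langle\mathcal C-\bar{\mathcal C}\rangle\le\mathcal L(\pi)-\mathcal L(\bar\pi)\le\operatorname{Reg}(\pi),$$
so (5) gives $d=O(s)$. Apply Lemma 4 with $N=\lceil Ks\rceil$ and $K$ fixed. Since $\langle\mathbf 1_{|D|\ge N}\rangle=O(K^{-2})$, its error is $\gamma s^2(o(1)+O(K^{-1/2}))$.

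On $\{|D|\le N\}$ we have $\bar z^c+2acD_N=z^c$. The integral in (1) increases as $\zeta$ moves away from $z$. On this event, therefore,
$$B(u^c,z^c)\ge\tfrac12\gamma s^2\,|(Y-\hat Y^c)/s|_R^2\,\big(1-O_*(\sqrt\nu)\big).$$
Omitting the complementary event loses at most $CR^2\gamma s^2/K$. Letting $\gamma\to0$ and then $K\to\infty$ proves (a).

The lower bound just obtained holds for $\mathcal L(\pi)-\mathcal L(\bar\pi)$. Applying it to policies with regret $o(\gamma)$ gives $\operatorname{Reg}(\bar\pi)=o(\gamma s^2)$.

(b) Choose an average that attains $\mathcal L(\pi)$, and let $e^c=Y-\hat Y^c=O_*(s)$. Then $u^c=U(\bar z^c+2ac(D-e^c))$. Hence $cv^c=\varphi^c(D-e^c)$, where $0\le\varphi^c\le C\nu$ and $\varphi^c=\frac\nu2(1+O_*(\sqrt\nu))$.

The event $\mathcal B=\{\min_c\varphi^c<\nu/4\}$ satisfies $\langle\mathbf 1_{\mathcal B}\rangle=O(\nu^q)$ for every $q$. By Lemma 2, $\langle D^4\mathbf 1_{\mathcal B}\rangle=O(1)$. Since $\lambda^c\ge\mu$,
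$$\mathcal AD^4\le-2\mu\nu D^4(1-\mathbf 1_{\mathcal B})+C\nu\Lambda(1+|e^+|+|e^-|)(1+|D|^3).$$
Averaging gives $\|D\|_4^4\le Cs(1+\|D\|_4^3)$. Thus $\|D\|_4=O(s)$, and so $d=O(s)$.

Apply Lemma 4 with $N=\lceil Ks\rceil$. By (1), each $B$-term equals $\frac\gamma2(D-D_N-e^c)^2(1+O_*(\sqrt\nu))$. Hölder's inequality gives $\langle(1+\Lambda)D^2\mathbf 1_{|D|\ge N}\rangle=O(s^2/K)$. Let $\gamma\to0$, then let $K\to\infty$, and add $\operatorname{Reg}(\bar\pi)$. ∎

### 5.4 The information carried by inventory

Let $N_*^c$ count the orders on side $c$ whose marks are at most $x_*$. Define the stationary process
$$\tilde Q_t=\int_{(-\infty,t]}e^{-\nu(t-\tau)}\,(dN^-_{*,\tau}-dN^+_{*,\tau}).$$
It does not depend on the policy, and $\tilde Q=O_*(\nu^{-1/2})$ by Lemma 1(a).

**Lemma 5.** *Under plug-in policies, $\|Q-\tilde Q\|_4=o(\nu^{-1/2})$. In the setting of Proposition 1(a), $\|Q-\tilde Q\|_2=o(\nu^{-1/2})$.*

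*Proof.* Take a plug-in policy and let $H=Q-\tilde Q$. Since $cu^c=\frac\nu2Q+O_*(\nu s)$,
$$\mathcal AH=-\nu H-\tfrac\nu2(\Lambda-2)Q+O_*(\nu s).$$
The process $H$ makes unit jumps at rate $\sum_c\lambda^c|u^c|=O_*(\sqrt\nu)$. Therefore $\langle\mathcal AH^2\rangle=0$ gives
$$2\langle H^2\rangle=-\langle(\Lambda-2)HQ\rangle+O(s\nu^{-1/2}).$$
For $X=HQ$, the processes $\nu X$, $\mathcal AX$ and $\mathcal J^cX$ are all $O_*(\nu^{-1/2})$. By (2), $\langle H^2\rangle=O(s\nu^{-1/2})=o(\nu^{-1})$.

Interpolation with $H=O_*(\nu^{-1/2})$ gives the first claim. The second follows from the first for $\bar\pi$ and from $\|D\|_2=O(s)$. ∎

Closeness in $L^2$ does not prevent a policy from storing information in the fine structure of $Q$, such as its parity. The next lemma shows that random executions erase such information.

**Lemma 6.** *In the setting of Proposition 1(a), let $\pi\in\Pi(F)$, where $F$ is a stationary function of the past order times. Let $V$ be uniform on $[0,1]$ and independent of everything else. For fixed $R,\epsilon>0$,*
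$$\big\langle\lambda^c|(Y-\hat Y^c)/s|_R^2\big\rangle\ge\mathcal I^c-CR^3\sqrt\epsilon-o(1),$$
*where*
$$\mathcal I^c=\inf_{\phi\ \mathrm{measurable}}\mathbb E\Big[(\lambda_0^c\wedge R)\,\big|Y_0/s-\phi(\sqrt\nu\,\tilde Q_0+\epsilon V,F_0)\big|_R^2\Big].$$

*Proof.* Let $t_0=\epsilon/\nu$ and $t\ge t_0$. Condition on the entire paths of $M^\pm$ and $S$, and on the marks up to time $t-t_0$. Compare the execution indicators in $(t-t_0,t]$ with independent Bernoulli$(x_*)$ variables. By the chain rule, the expected relative entropy is at most
$$\mathcal H_t=\frac1{x_*(1-x_*)}\int_{t-t_0}^t\mathbb E\sum_c\lambda_\tau^c|u_\tau^c|^2\,d\tau .$$
Since $\mathcal L(\pi)=O(\nu)$ and $\ell(u)\ge C^{-1}u^2$, we have $\langle\mathcal H\rangle\le C\epsilon$.

Under the comparison law, $Q_t$ contains an independent binomial term with $m=M^+(t-t_0,t]$ trials. A unit shift changes this binomial law in total variation by its largest atom, which is at most $C(1+m)^{-1/2}$. The variable $m$ dominates a Poisson variable of mean $\mu t_0$. By Pinsker's inequality, for every integer $j$,
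$$d_{\rm TV}\big((Q_t+j,M,S),(Q_t,M,S)\big)\le C\sqrt{\mathcal H_t}+C|j|/\sqrt{t_0}.$$

Put $J=\epsilon\nu^{-1/2}V$. Replacing $Q_t$ by $\lfloor Q_t+J\rfloor$ thus changes the law of $(Q_t,M,S)$ by at most $C\sqrt\epsilon$ on average over $t$. Replacing this in turn by $\lfloor\tilde Q_t+J\rfloor$ costs at most $\sqrt\nu\,\mathbb E|Q_t-\tilde Q_t|/\epsilon$. By Lemma 5, that cost averages to $o(1)$.

The variable $(\lambda_t^c\wedge R)|(Y_t-\hat Y_t^c)/s|_R^2$ is a function of $(Q_t,M,S)$ bounded by $R^3$, so we may make both replacements in it. Afterwards $S_t$ is independent of all the other variables. Condition on $S_t$ and use stationarity. ∎

### 5.5 The value of memory and the shares of features

**Separation of scales.** Choose $w=w(\gamma)\to\infty$ with $w\nu\to0$. Call a cluster *recent* if it has a point in $[-w,0]$, and *remote* otherwise. The two families of marked clusters are independent. The remote part of any filter at time $0$ involves only orders of age greater than $w$.

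A cluster with $|\mathcal K|$ points is recent for a set of translations of measure at most $w|\mathcal K|$. The recent part $h^{\rm rec}[f]$ of $h[f]_0$ has mean zero by symmetry. The cumulant formula in Lemma 1 therefore gives
$$\mathbb E\,h^{\rm rec}[f]^2\le C\min\big(\|f\|_2^2,\ w\|f\|_\infty^2\big).\tag{6}$$
Likewise, the recent part of $\sqrt\nu\,\tilde Q_0$ has second moment $O(w\nu)\to0$. Shifting $\epsilon V$ by $y$ changes its law by at most $|y|/\epsilon$. We may thus replace $\tilde Q_0$ by its remote part in $\mathcal I^c$, with an error $o(1)$ that is uniform in $\phi$.

*Proof of Theorem 2(i).* Here $k\to g_0/(1-n)$ uniformly and in $L^2$. By Lemma 1(a), $Y_0$ converges in every $L^q$ to $Y^\infty=x_*h[g_0]_0/(1-n)$. Proposition 1(b), with the constant forecasts $\hat Y^c=\mathbb E[\lambda_0^cY_0]$, gives the upper bound.

For the lower bound, take memoryless policies with regret at most $\Delta+o(\gamma)$. The remote parts of $\lambda^c_0$ and $Y_0$ tend to zero in probability. After they are discarded, the argument of $\phi$ is independent of the other variables in $\mathcal I^c$. Hence
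$$\mathcal I^c\ge\inf_{y\in\mathbb R}\mathbb E\big[(\lambda_0^c\wedge R)\,|Y^\infty/s-y|_R^2\big]-o(1).$$
Apply Proposition 1(a) and Lemma 6. Then let $\gamma\to0$, $\epsilon\to0$ and $R\to\infty$, in that order. In the last limit, Fatou's lemma shows that near-minimizers $y$ stay bounded and that the truncated minima converge to the untruncated one.

The two sides $c$ contribute equally. The limit is positive because $h^-[g_0]_0$ is nondegenerate and independent of $M^+$. ∎

*Proof of Theorem 2(ii).* Now $s\to\infty$. Let $f_1,f_2$ be chosen among $k$ and the functions $e^{-\beta\nu\,\cdot}$ with $\beta$ fixed. Their total variations stay bounded, so $|\hat f_i(i\omega)|\le C/|\omega|$. Their $L^2$ norms diverge, so their spectral mass concentrates at $\omega=0$. Since $\Psi$ is continuous there,
$$\operatorname{Cov}(h[f_1]_0,h[f_2]_0)=\frac2{(1-n)^2}\int f_1f_2+o(\|f_1\|_2\|f_2\|_2).\tag{7}$$

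The variable $\tilde Q_0$ equals $x_*h[e^{-\nu\,\cdot}]_0$ plus execution noise. Given the orders, this noise is centered, and its total variance is $x_*(1-x_*)/\nu$. Also, $\int e^{-\nu t}g_\nu(t)dt=-\hat g'(\nu)$. Hence
$$s_\perp^2:=\min_\varrho\mathbb E(Y_0-\varrho\tilde Q_0)^2\sim\frac{2x_*^2}{(1-n)^4}\big(\|g_\nu\|_2^2-2\rho\nu\hat g'(\nu)^2\big).$$
By Cauchy–Schwarz, the bracket is at least $(1-\rho)\|g_\nu\|_2^2$, so $s_\perp\asymp s$. It remains to show that $\Delta\sim\gamma s_\perp^2$.

*Upper bound.* Take $\hat Y^c=\varrho Q+h[f]$, with $\varrho=O(s\sqrt\nu)$, $\|f\|_2=O(s)$ and $\|f\|_\infty=O(1)$. In Proposition 1(b), Lemma 5 lets us replace $Q$ by $\tilde Q$. Removing the weight $\lambda^c$ then changes the expectation by a third cumulant. This is $O(1)$ by Lemma 1(a) with exponents $(1,\infty,\infty)$. Thus
$$\operatorname{Reg}(\pi)\le\gamma\,\mathbb E\big(Y_0-\varrho\tilde Q_0-h[f]_0\big)^2+o(\gamma s^2).\tag{8}$$
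Taking $f=0$ and the optimal $\varrho$ gives $\Delta\le(1+o(1))\gamma s_\perp^2$.

*Lower bound.* We prove a statement that also serves for Theorem 3. Suppose that $w$ can be chosen so that:

1. The recent part of $Y_0$ is $o(s)$ in $L^2$.
2. Once $Y_0$ and $\tilde Q_0$ have been replaced by their remote parts, $(\lambda^c_0,F_0)$ can be replaced in $\mathcal I^c$ by a function of the recent clusters. The error is $o(1)$ uniformly in $\phi$, and $\mathbb E[\lambda_0^c\wedge R]$ changes by $o(1)$.

We claim that then
$$\inf_{\pi\in\Pi(F)}\operatorname{Reg}(\pi)\ge(1-o(1))\,\gamma s_\perp^2.\tag{9}$$

Let $(y_\gamma,q_\gamma)$ be the remote part of $(Y_0/s,\sqrt\nu\,\tilde Q_0)$. Conditioning on the recent clusters gives
$$\mathcal I^c\ge\mathbb E[\lambda_0^c\wedge R]\ \inf_\phi\mathbb E\,|y_\gamma-\phi(q_\gamma+\epsilon V)|_R^2-o(1).$$
By Lemma 1(a) with exponents $(2,2,\infty,\dots,\infty)$, all cumulants of $(Y_0/s,\sqrt\nu\,\tilde Q_0)$ of order at least three tend to zero. Pass to a subsequence along which the covariances converge. Then $(y_\gamma,q_\gamma)$ converges in law to a Gaussian pair $(y,q)$, and we may couple them so that the convergence is almost sure.

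Replacing $(y_\gamma,q_\gamma)$ by $(y,q)$ changes the expectation by at most
$$\mathbb E\min(R^2,2R|y_\gamma-y|)+R^2\,\mathbb E\min(1,|q_\gamma-q|/\epsilon),$$
which tends to zero and does not depend on $\phi$.

Given $(q,V)$, the variable $y$ is Gaussian with variance $\varsigma^2=\lim s_\perp^2/s^2$. Among intervals of a given length, a Gaussian law gives most mass to the one centered at its mean [2]. The infimum over $\phi$ is therefore at least $\mathbb E|\varsigma\mathcal N|_R^2-o(1)$, where $\mathcal N$ is standard normal.

Apply Proposition 1(a) and Lemma 6 to near-optimal policies in $\Pi(F)$, whose regret is $O(\gamma s^2)$ by the upper bound. Letting $\gamma\to0$, $\epsilon\to0$ and $R\to\infty$ proves (9).

For $F=\emptyset$, choose $w\to\infty$ with $w=o(s^2)$. Condition 1 follows from (6). Condition 2 holds because the remote part of $\lambda_0^c$ has mean at most $g_0(w)\to0$. ∎

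*Proof of Corollary 1.* We have $g_0\in L^2$ exactly when $\alpha>1/2$. Also $g(t)\le Ct^{-1-\alpha}$ for all $t>0$. For $\alpha<1$, dominated convergence gives $-\hat g'(\nu)\sim c_g\Gamma(1-\alpha)\nu^{\alpha-1}$.

If $\alpha<1/2$, dominated convergence also gives
$$\nu^{-\alpha}g_\nu(\cdot/\nu)\to c_g\chi\ \text{ in }L^2,\qquad\chi(t)=\int_0^\infty e^{-\tau}(t+\tau)^{-1-\alpha}d\tau.\tag{10}$$
Writing $t^{-1-\alpha}$ as a Laplace transform, we obtain
$$\hat\chi(z)=\frac1{\Gamma(1+\alpha)}\int_0^\infty\frac{\beta^\alpha\,d\beta}{(1+\beta)(z+\beta)}=|\Gamma(-\alpha)|\,\frac{z^\alpha-1}{z-1}.\tag{11}$$
Use Plancherel's theorem and the identity $\frac1\pi\int_{\mathbb R}|\omega|^x(1+\omega^2)^{-1}d\omega=\sec(\pi x/2)$, valid for $0\le x<1$. This gives
$$\|\chi\|_2^2=\tfrac12\Gamma(-\alpha)^2(\sec\pi\alpha-1).$$
Substitution in Theorem 2(ii) proves the formula.

If $\alpha=1/2$, then $0\le g_0-g_\nu\le C\sqrt\nu$ and $g_\nu(t)\le Ct^{-3/2}/\nu$. Hence $\|g_\nu\|_2=\|g_0\mathbf 1_{[0,1/\nu]}\|_2+O(1)$, and so $\|g_\nu\|_2^2\sim4c_g^2\log(1/\nu)$. The term $\nu\hat g'(\nu)^2$ stays bounded. ∎

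*Proof of Theorem 3.* The span of $e^{-t},e^{-2t},\dots$ approximates every compactly supported continuous $f$ both uniformly and in $L^2$. To see this, apply the Weierstrass theorem to $e^tf(t)$ in the variable $e^{-t}$.

(a) The function $x_*g_0/(1-n)$ is continuous, square integrable and vanishes at infinity. It can therefore be approximated in both norms by such a sum $f$. Apply Proposition 1(b) with $\hat Y^c=h[f]$, together with Lemma 1(a).

(b) Take $w\to\infty$ with $w=o(s^2)$, so that condition 1 holds. Let $f_1,\dots,f_m$ be a basis of the span of $g$ and the filter kernels. These functions are integrable and real-analytic on $(0,\infty)$. Both $\lambda^c_0$ and $F_0$ are functions of
$$\Phi=\Big(\int_{(-\infty,0)} f_i(-\tau)\,dM^c_\tau\Big)_{i,c}=\Phi^{\rm rec}+\Phi^{\rm rem},$$
and $\Phi^{\rm rem}\to0$ in $L^1$.

On each side, the one-point clusters form a Poisson process of rate $\mu e^{-n}$, independent of the other clusters. Fix $t_1>0$. For $w\ge t_1$, those lying in $[-t_1,0]$ contribute an independent summand $\Phi^1$ to $\Phi^{\rm rec}$, whose law does not depend on $\gamma$.

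The derivatives $f_i'$ are linearly independent, because no nonzero constant is integrable. Hence the analytic Jacobian $\det(f_i'(\tau_j))$ is nonzero almost everywhere. It follows that $\Phi^1$ has a density on the event that each side has at least $m$ such clusters. The probability of this event tends to one as $t_1\to\infty$.

By continuity of translations in $L^1$, the joint law of $\Phi$ and the remote clusters is within $o(1)$, in total variation, of the joint law of $\Phi^{\rm rec}$ and the remote clusters. This gives condition 2, and (9) yields $\operatorname{Sh}(F)\to0$.

(c) If $L\nu\to0$, choose $w$ with $L/w\to0$ and $w\nu\to0$. Split the kernel $k(t)\le Ct^{-\alpha}$ at $t=w$, and apply the two bounds in (6) to the two pieces. The recent part of $Y_0$ has second moment $O(w^{1-2\alpha})$, whereas $s^2\asymp\nu^{2\alpha-1}$. This is condition 1.

With probability tending to one, each side has at least $L$ orders in $[-w,0]$. The buffer is then determined by the recent clusters. The intensity is handled as for $F=\emptyset$, so condition 2 holds and (9) applies.

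If $L\nu\to\infty$, let $\hat Y^c=x_*h[k\mathbf 1_{[0,L/2]}]$ when each side has had fewer than $L$ orders in the last $L/2$ units of time. Let $\hat Y^c=0$ otherwise. This forecast is a function of the buffer, and the second case has vanishing probability by Chebyshev's inequality. By (10) and Lemma 1(a), $\|Y-\hat Y^c\|_4=o(s)$. Proposition 1(b) then gives regret $o(\Delta)$.

(d) Let $\chi_m$ be the $L^2$ projection of $\chi$ on the span of $e^{-t},\dots,e^{-mt}$. In (8), take $\varrho=0$ and $f(t)=x_*c_g\nu^\alpha\chi_m(\nu t)/(1-n)$. By (10), the regret is at most $(C\|\chi-\chi_m\|_2^2+o(1))\Delta$, and $\chi_m\to\chi$.

For fixed $m$, the normalized features $\sqrt\nu\,h^c[e^{-j\nu\,\cdot}]$ have a nonsingular limiting covariance matrix, by (7). Their covariances with $\lambda^c$ are $O(\sqrt\nu)$, by Lemma 1(a) with exponents $(1,\infty)$. The explained variance is therefore $O(\nu)=O(\sqrt\gamma)$. ∎

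*Proof of Example 1.* Normalize $\tilde Q_0$ and $h[e^{-\beta\nu\,\cdot}]_0$ to have variance one, and $Y_0$ to have variance $\sec\pi\alpha-1$. By (7), (10) and (11), the first two variables have limiting covariance $2\sqrt{\rho\beta}/(1+\beta)$. Their limiting covariances with $Y_0$ are $2\alpha\sqrt\rho$ and $2\sqrt\beta\,(\beta^\alpha-1)/(\beta-1)$. Optimizing the two coefficients in (8) gives the stated share. ∎

## 6 Conclusion

For a market maker in a liquid Hawkes-driven market, regret is asymptotically $\gamma$ times the mean square error, sampled at order arrivals, of one forecast: the net order flow over the inventory holding period. This reduction gives closed-form near-optimal quotes and the exact asymptotic value of memory. It also shows that, for tail indices below $1/2$, the features that matter for quoting separate from those that reconstruct the intensity.

The results assume symmetric sides, a bounded subcritical kernel and no permanent price impact. They concern horizons much longer than the holding period, so they do not predict the numerical gains in the short episodes of [1]. Natural extensions include permanent impact, under which order flow also forecasts returns, and the joint limit $n\to1$, $\gamma\to0$.
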